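# How Many Rules Does Orthogonal Gradient Boosting Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal gradient boosting grows an additive rule ensemble by the rule that, after refitting all weights, best approximates the ideal gradient step. This guarantee compares one rule with one rule, so it leaves open how the learned ensemble compares with the best ensemble of a given size. Here we extend it to competitors with $k$ rules. For one input variable, a single round achieves at least a $1/(2k-1)$ fraction of the gain of any $k$ rules, and this constant is exact. Consequently, for the squared loss, $\lceil(2k-1)\ln(1/\eta)\rceil$ rounds close all but a fraction $\eta$ of the gap to the best $k$-rule ensemble, with no assumption on the data or the rule weights. For fixed dimension $d\ge2$ and $k\ge5$, the worst-case number of rounds is instead $\Theta(k^d/\eta)$. We also give near-linear bounds in $k$ for weakly dependent inputs, and an exact one-variable constant for arbitrary convex losses.

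## 1 Introduction

An **additive rule ensemble** with $k$ rules predicts through a function
$$f(x)=\beta_0+\beta_1q_1(x)+\dots+\beta_kq_k(x),\qquad x\in\mathbb R^d .$$
Each **query** $q_i$ is a conjunction of propositions $\delta(sx_j\ge\theta)$ with $s\in\{\pm1\}$, that is, the indicator of an axis-parallel box. A person has to read such a model rule by rule. A learner should therefore be judged by the number of rules it needs to reach a given risk.

Learners either select rules from a pre-generated pool (Friedman and Popescu, 2008) or construct them one at a time by boosting (Dembczyński et al., 2010; Boley et al., 2021). For boosting that refits all weights in each round, Yang et al. (2024) introduced **orthogonal gradient boosting** (OGB). Their main result, Proposition 1, states that an OGB round has risk no larger than the best single-rule approximation to the ideal corrective gradient step. Later work has considered oblique conditions (Behzadimanesh et al., 2026) and orthogonalized residuals (Su et al., 2026). To our knowledge, the question of how one OGB round compares with several rules chosen jointly has remained open.

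Here we answer this question in every fixed dimension and derive the consequences for complete runs. The table summarizes the results. In it, $t$ counts the rules selected so far, and the last column refers to the squared loss.

| | Worst-case gain of $k$ rules over one round | Rounds to reach relative gap $\eta$ |
|---|---|---|
| $d=1$ | exactly $2k-1$ | at most $\lceil(2k-1)\ln(1/\eta)\rceil$ |
| fixed $d\ge2$ | $\Theta((k+t)^d)$ for $k\ge2$ | $\Theta(k^d/\eta)$ for $k\ge5$, $\eta\le1/8$ |

The guarantee of Yang et al. is the case $k=1$, where the factor is one. We review the setting and earlier bounds in Sec. 2, present the new guarantees in Sec. 3, construct hard datasets in Sec. 4, and conclude in Sec. 5. Full proofs are in Appendix A.

## 2 Rule Boosting

Fix training data $(x_1,y_1),\dots,(x_n,y_n)$, with repetitions allowed. We identify a function with its output vector in $\mathbb R^n$ and write $R(f)=\sum_i l(f_i,y_i)$ for its **empirical risk**. Except in Sec. 3.4, we assume that the second derivative of $l$ in its first argument lies in $[\mu_-,\mu_+]$ with $\mu_->0$. We put $\kappa=\mu_+/\mu_-$, so the squared loss has $\kappa=1$.

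**Orthogonal boosting.** After $t$ rounds, let $V=\operatorname{span}\{\mathbf 1,q_1,\dots,q_t\}$. The model $f^{(t)}$ minimizes $R$ over $V$, and $g=\nabla R(f^{(t)})$ is its **gradient vector**. Writing $v_\perp$ for the projection of $v$ onto $V^\perp$, OGB selects a query that maximizes
$$\operatorname{obj}(q)=|g_\perp^\top q|/\|q_\perp\| ,$$
where $\operatorname{obj}(q)=0$ for $q\in V$. This is the objective in Proposition 1 of Yang et al. We refit the offset together with the other weights and use no weight penalty. If $R_k^*$ is the least risk attainable with at most $k$ rules, the **gap** after $t$ rounds is
$$\Delta_t=R(f^{(t)})-R_k^* .$$

**Known guarantees.** For the squared loss, OGB is forward regression over all queries, and two general theories bear on it. The first gives geometric decay of the gap, at a rate governed by a sparse eigenvalue or a submodularity ratio (Shalev-Shwartz et al., 2010; Das and Kempe, 2011; Elenberg et al., 2018). These quantities degenerate for rules, even for $d=1$, because two large intervals that differ in one point are almost collinear.

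The second theory bounds the gap by $O(1/t)$ times the squared $\ell_1$-norm of the competitor's weights (DeVore and Temlyakov, 1996; Barron et al., 2008). Faster polynomial rates hold for dictionaries of small entropy when selection uses the unprojected correlation (Siegel and Xu, 2022; Li and Siegel, 2023). For that selection rule, Livshits (2009) showed that on specially constructed dictionaries even finite linear combinations can be approximated slowly.

## 3 Orthogonal Boosting Against $k$ Rules

Several rules can cancel each other on most of the data, and so be useful together although none is useful alone. We need to know how much of their joint effect some single rule can recover.

### 3.1 Best Geometric Approximations by $k$ Rules

Define the **gain** of a set $P$ of queries as the squared length of the projection of $g_\perp$ onto $V+\operatorname{span}P$:
$$\Gamma(P)=\max\left\{(g_\perp^\top h)^2/\|h\|^2:\ 0\ne h\in V+\operatorname{span}P\right\}. \tag{1}$$
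The ideal corrective step $f^{\rm CGD}$ minimizes $R$ over $V+\operatorname{span}\{g\}$. Hence $f^{\rm CGD}_\perp=\alpha g_\perp$ for some $\alpha$, and
$$\operatorname{dist}(f^{\rm CGD},V+\operatorname{span}P)^2=\alpha^2\left(\|g_\perp\|^2-\Gamma(P)\right).$$
Since $\Gamma(\{q\})=\operatorname{obj}(q)^2$, OGB attains $\Gamma^*=\max_q\Gamma(\{q\})$. Its new span therefore contains a best single-rule approximation to $f^{\rm CGD}$, which is the argument of Yang et al.

Let $\rho_d(k,t)$ be the least number such that
$$\Gamma(P)\le\rho_d(k,t)\,\Gamma^*$$
for all inputs in $\mathbb R^d$, all vectors $g$, all choices of at most $t$ selected queries, and all $P$ with $|P|\le k$. Thus $\rho_d(1,t)=1$.

**Theorem 1.** *For every $t\ge0$:*

*(a) $\rho_1(k,t)=2k-1$ for all $k\ge1$.*

*(b) For all $d\ge2$ and $k\ge2$,*
$$\left(\lfloor (k+t)/d\rfloor+1\right)^d\le\rho_d(k,t)\le(2k+2t+1)^d .$$

*Proof sketch.* For (a), view the sorted data as a chain of unit resistors and short-circuit the two ends of every selected interval. Then $g_\perp$ is the current of a potential $u$. An interval with ends $a,b$ has gain $(u_a-u_b)^2/r_{ab}$, where $r_{ab}$ is the effective resistance. Eliminating all nodes except the at most $2k$ ends of $P$ leaves a network with conductances $c_{ab}\ge0$, and
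$$\Gamma(P)\le\sum c_{ab}(u_a-u_b)^2\le\Gamma^*\sum c_{ab}r_{ab}\le(2k-1)\Gamma^*$$
by the theorem of Foster (1949). For (b), the upper bound counts the cells cut out by all thresholds. The lower bound uses $k+t$ slabs to isolate the points of a grid from each other. ∎

The good interval in (a) need not belong to $P$, since it may join ends of two different members. This is how the bound avoids the submodularity ratio, which credits only members of $P$. The projection in the objective is also essential. The standard objective $|g^\top q|/\|q\|$ can lose a factor arbitrarily close to $t+1$ even for $d=k=1$ (Appendix A.2).

### 3.2 Risk/Complexity Guarantees

The factor in Theorem 1(a) does not grow with $t$, so it can be applied in every round.

**Theorem 2.** *For every dataset, every $k\ge1$ and every run of OGB:*

*(a) If $d=1$, then*
$$\Delta_t\le\Big(1-\frac1{\kappa(2k-1)}\Big)^t\Delta_0 .$$

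*(b) For any $d$, with $N=(2k+1)^d$,*
$$\Delta_t\le\frac{4\kappa N}{4\kappa N+t}\,\Delta_0 .$$

*If each selected query attains only a fraction $a>0$ of the maximal objective value, both bounds hold with $\kappa/a^2$ in place of $\kappa$.*

Neither bound depends on $n$ or on the competitor's weights, and one run satisfies them for all $k$ at once. Part (b) is the classical $O(1/t)$ argument applied to the competitor's cells. We state it because Sec. 4 shows that its order is optimal. Part (a) implies that OGB inherits every polynomial rate of the optimal ensembles, however fast.

**Corollary 3.** *Let $d=1$, $s>0$ and $A\ge0$. If $R_k^*\le\underline R+A(k+1)^{-s}$ for all $k\ge0$, then $R(f^{(t)})\le\underline R+CA(t+1)^{-s}$ for all $t$, where $C$ depends only on $s$ and $\kappa$.*

### 3.3 Weakly Dependent Inputs

With several inputs, the factor $k^d$ can be avoided if the inputs are not too dependent. Collinearity among rules on the same input remains unrestricted.

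**Proposition 4.**

*(a) Restrict OGB and its competitors to queries that each involve one input. Suppose that, for some $\gamma>0$,*
$$\|h_1+\dots+h_d\|^2\ge\gamma\left(\|h_1\|^2+\dots+\|h_d\|^2\right)$$
*whenever each $h_j$ is a centered function of input $j$. Then $\Gamma(P)\le(2k-1)\Gamma^*/\gamma$ for $|P|\le k$, and*
$$\Delta_t\le\Big(1-\frac\gamma{\kappa(2k-1)}\Big)^t\Delta_0 .$$

*(b) Allow all queries, and suppose that each rule of some optimal $k$-rule ensemble involves at most $c$ inputs. Suppose that, on the grid of cells cut out by its thresholds, the empirical distribution lies between $b_-\pi$ and $b_+\pi$ for a product distribution $\pi$ and $b_->0$. Then Theorem 2(b) holds with*
$$N=(b_+/b_-)(k+1)\left(4\lceil\log_2(2k+1)\rceil+1\right)^c .$$

If the inputs are pairwise independent in the sample, as in a factorial design, then $\gamma=1$. Part (a) then gives the one-dimensional rate for every $d$.

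### 3.4 Arbitrary Convex Losses

The logistic and Poisson losses have no finite global $\kappa$. We can still treat them if queries are ranked by their actual risk reduction after refitting. For a nonnegative convex loss, put
$$D(P)=\inf_V R-\inf_{V+\operatorname{span}P}R .$$
For the squared loss, maximizing $D(\{q\})$ is exactly OGB. For other losses it requires one convex fit per candidate.

**Proposition 5.** *Let $d=1$ and $|P|\le k$. For every nonnegative convex loss,*
$$D(P)\le k^2\max_qD(\{q\}).$$
*Hence selection by $D$ gives $\Delta_t\le(1-k^{-2})^t\Delta_0$, with risks read as infima. For every $k$, the factor $k^2$ is attained by the absolute loss.*

*Proof sketch.* The difference between the competitor and the current model is a flow in the network of Theorem 1. It splits without cancellation into a circulation and at most $k^2$ flows between two nodes. Each of those flows needs only one new query, and convexity bounds the total risk reduction by the sum of the separate reductions. ∎

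## 4 Worst-Case Evaluation

The lower bound in Theorem 1(b) lets an adversary choose the selected queries. One might hope that OGB never reaches such a state on its own. The next result shows that geometric convergence fails for actual runs as soon as $d\ge2$, even without noise.

**Theorem 6.** *Let $d\ge2$, $k\ge5$, $t\ge0$ and $m=\lfloor(k+d-1)/(d+4)\rfloor$. There is a dataset in $\mathbb R^d$ with targets in $\{0,1\}$ and $R_k^*=0$ on which every run of OGB with the squared loss satisfies*
$$\Delta_t\ge\frac{m^d}{4(m^d+t)}\,\Delta_0 .$$
*For $k\in\{2,3,4\}$, the same holds with the factor $3/(16(t+1)^2)$.*

*Proof sketch.* As in the familiar bad examples for greedy set cover (cf. Johnson, 1974), a few rows cover the positive points, but the algorithm is drawn to many columns. Least squares adds a difficulty, because a row may pass through fitted columns and have their weights corrected. We give the $i$-th column a weight equal to the square of the largest power of two dividing $i$. Every long row segment then crosses enough fitted weight to lose against the next column. Finally, $m^d$ copies of this arrangement are placed on a grid so that they share $k$ rules. ∎

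Since $m\ge k/(2d+8)$, Theorems 2(b) and 6 match. For fixed $d\ge2$, $k\ge5$ and $\eta\le1/8$, the number of rounds needed to guarantee $\Delta_t\le\eta\Delta_0$ is $\Theta(k^d/\eta)$.

## 5 Conclusion

The single-rule guarantee of OGB extends to $k$ rules, and the price is independent of the ensemble built so far precisely when $d=1$ or $k=1$. This gives geometric convergence for one input and for additive models of weakly dependent inputs. For general data in higher dimensions, the order $k^d/\eta$ is both necessary and sufficient once $k\ge5$.

Some questions remain. The one-round constant $2k-1$ is exact, but we have not shown that a complete run can need order $k\ln(1/\eta)$ rounds. For $d\ge2$ and $k\in\{2,3,4\}$, our bounds place the worst-case gap between the orders $t^{-2}$ and $t^{-1}$. Finally, all results concern the unpenalized training risk and count rules rather than their total length.

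## A Full Proofs and Additional Formal Statements

We use two facts repeatedly. First, every query satisfies
$$|g_\perp^\top q|\le\sqrt{\Gamma^*}\,\|q_\perp\|\le\sqrt{\Gamma^*}\,\|q\| . \tag{2}$$
Second, any $r$ queries cut each axis into at most $2r+1$ intervals. They are therefore constant on each of at most $(2r+1)^d$ disjoint **cells**. On finite data, the indicator of a cell is itself a query vector.

### A.1 The Network and Theorem 1(a)

Let $d=1$ and $x_1\le\dots\le x_n$. Call $a\in\{0,\dots,n\}$ a cut if $a\in\{0,n\}$ or $x_a<x_{a+1}$. The nonzero query vectors are exactly the sums $e_{a+1}+\dots+e_b$ for cuts $a<b$, which we call the **ends** of the query.

Take the path on the nodes $0,\dots,n$ whose $i$-th edge leads from $i-1$ to $i$. Identify the two ends of $\mathbf 1$ and of each selected query. The result is a connected multigraph, possibly with loops. Its incidence matrix $B$ is given by $Be_i=e_{[i]}-e_{[i-1]}$, where $[i]$ is the vertex containing node $i$. Let $S$ be the set of vertices containing an end of a query in $P$, so $|S|\le2k$.

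**Lemma 7.** *We have $\ker B=V$. For $h\in V+\operatorname{span}P$, the vector $Bh$ sums to zero and is supported on $S$. For distinct $a,b\in S$, some query $q_{ab}$ has $Bq_{ab}=\pm(e_a-e_b)$.*

*Proof.* Write $B=\Sigma B_0$, where $B_0$ is the incidence matrix of the path and $\Sigma$ sums over each class of identified nodes. The map $B_0$ is injective and sends a query with ends $a<b$ to $e_b-e_a$. The classes are the connected components of the graph formed by the identified pairs. Hence $\ker\Sigma$ is spanned by the vectors $e_b-e_a$ of these pairs, that is, $\ker\Sigma=B_0V$. This gives the first two claims. For the third, choose a cut in each of the two classes and use them as ends. ∎

*Proof of Theorem 1(a).* If $|S|\le1$, then $P\subseteq V$ by Lemma 7 and $\Gamma(P)=0$. Assume $|S|\ge2$ and let $L=BB^\top$ be the Laplacian. Since $V^\perp=\operatorname{range}B^\top$, we have $g_\perp=B^\top u$ for some $u$, and
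$$g_\perp^\top h=u^\top Bh,\qquad\|h_\perp\|^2=(Bh)^\top L^+Bh\qquad\text{for all }h. \tag{3}$$

Let $L_S$ be the Schur complement of $L$ onto $S$, known as its Kron reduction (Dörfler and Bullo, 2013). Eliminating one vertex $v$ adds $c_{av}c_{vb}/\sum_{w\ne v}c_{vw}$ to the conductance $c_{ab}$ of each remaining pair. This preserves nonnegativity and connectivity. Thus
$$L_S=\sum_{\{a,b\}\subseteq S}c_{ab}(e_a-e_b)(e_a-e_b)^\top,\qquad c_{ab}\ge0,\qquad\operatorname{rank}L_S=|S|-1 .$$
If $\nu$ sums to zero and is supported on $S$, then any solution of $Lw=\nu$ satisfies $L_Sw_S=\nu_S$. Therefore
$$\nu^\top L^+\nu=\nu^\top w=\nu_S^\top L_S^+\nu_S . \tag{4}$$

Put $r_{ab}=(e_a-e_b)^\top L_S^+(e_a-e_b)$. Applying (2)–(4) to $q_{ab}$ gives $(u_a-u_b)^2\le\Gamma^*r_{ab}$. Hence
$$u_S^\top L_Su_S=\sum c_{ab}(u_a-u_b)^2\le\Gamma^*\sum c_{ab}r_{ab}=\Gamma^*\operatorname{tr}(L_S^+L_S)=(|S|-1)\Gamma^*,$$
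where the last two equalities are Foster's identity. For $h\in V+\operatorname{span}P$ and $\nu=Bh$, the vector $\nu_S$ lies in the range of $L_S$. Cauchy–Schwarz, (3) and (4) now yield
$$(g_\perp^\top h)^2=(u_S^\top\nu_S)^2\le(u_S^\top L_Su_S)(\nu_S^\top L_S^+\nu_S)\le(2k-1)\Gamma^*\|h_\perp\|^2 .$$
By (1), this proves the upper bound.

For sharpness, let $n=2k$, $x_i=i$, $g_i=(-1)^i$ and $V=\operatorname{span}\{\mathbf 1\}$. The $k$ even singletons have joint gain $\|g\|^2=2k$. An interval of $j$ points with $0<j<2k$ has $|g^\top q|\le1$ and $\|q_\perp\|^2=j(2k-j)/(2k)\ge(2k-1)/(2k)$. Thus $\Gamma^*\le2k/(2k-1)$. ∎

### A.2 Heavy Locations and Theorem 1(b)

Our examples consist of a fixed collection of **light points** with target $1$ and a fixed set of **heavy locations**, each holding $M$ points with target $0$. For the squared loss the gradient is $-2y_\perp$, so up to a common factor we may compute gains with $g=y$.

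**Lemma 8.** *Let $V$ be spanned by the indicators of a fixed partition of the locations into blocks. Suppose $y$ is constant on every block except one block $Z$, which contains a heavy location and $F$ light points. As $M\to\infty$:*

*(i) $\|y_\perp\|^2\to F$.*

*(ii) If a query is not constant on the heavy locations of some block, its gain tends to $0$.*

*(iii) Suppose a query covers no heavy location, $U$ points of $Z$, and $n_A$ points of each other block $A$. Its gain is $0$ if $U=0$, and otherwise tends to*
$$\frac{U^2}{U+\sum_{A\ne Z}n_A(1-n_A/|A|)} .$$

*Proof.* The vector $y_\perp$ equals $y-F/|Z|$ on $Z$ and vanishes elsewhere. This gives (i), and also $|y_\perp^\top q|\le2F$ for every query. In (ii), some block contains $M$ covered and $M$ uncovered points, so $\|q_\perp\|^2\ge M/2$. In (iii), $y_\perp^\top q=U(1-F/|Z|)$ and $\|q_\perp\|^2=U(1-U/|Z|)+\sum_{A\ne Z}n_A(1-n_A/|A|)$. ∎

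There are only finitely many sets of locations, so these limits are uniform over queries.

*Proof of Theorem 1(b).* The space $V+\operatorname{span}P$ lies in the span of at most $(2k+2t+1)^d$ orthogonal cell indicators. By (2), the projection of $g_\perp$ onto each has squared length at most $\Gamma^*$. Summing gives the upper bound.

For the lower bound, let $m=\lfloor(k+t)/d\rfloor+1$. The case $m=1$ is trivial, so assume $m\ge2$. In $\{0,\dots,2m-2\}^d$, put one light point at each of the $m^d$ locations with all coordinates even. Make each location with exactly one odd coordinate heavy. The $d(m-1)\le k+t$ **slabs** $\delta(x_j=i)$ with $i$ odd partition the heavy locations, so $y$ is $\mathbf 1$ minus their sum.

Let $P$ consist of $\min\{k,d(m-1)\}\ge2$ slabs, and select the others, of which there are at most $t$. The blocks are the selected slabs and the remainder $Z$. Since $y\in V+\operatorname{span}P$, Lemma 8(i) gives $\Gamma(P)\to m^d$. It remains to show that $\Gamma^*\to1$.

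A box containing two light points contains a heavy location, reached by moving one of them a unit step towards the other along one axis. Hence a nonzero query that avoids the heavy locations is a single light point, and its gain tends to $1$.

By Lemma 8(ii), the only other queries to consider cover a heavy location and are constant on the heavy locations of each block. Such a query $q$ contains a whole slab $\delta(x_j=i)$, so it has full range in all coordinates other than $j$. There are two cases.

- If $q$ covers a light point, change a coordinate $j'\ne j$ of that point to $1$. This shows that $q$ meets, and hence contains, the slab $\delta(x_{j'}=1)$. So it has full range in coordinate $j$ too, and $q=\mathbf 1$.
- Otherwise $q$ equals the slab $\delta(x_j=i)$. This slab is selected, because $Z$ contains at least two slabs.

In both cases $q\in V$, and its gain is zero. ∎

*The standard objective.* On the line, put light points at $1,3,\dots,2t+1$ and heavy locations at $0,2,\dots,2t$. Select the $t$ queries $\delta(x=2),\dots,\delta(x=2t)$. The query $\delta(x\ge1)$ equals $y$ modulo $V$, so its gain tends to $t+1$. However, $|y_\perp^\top q|/\|q\|\to0$ whenever $q$ covers a heavy location. For large $M$, the standard objective thus selects one light point, whose gain tends to $1$.

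### A.3 Theorem 2 and Corollary 3

*Proof of Theorem 2.* Since $f^{(t)}$ is optimal in $V$, we have $g=g_\perp$. For the selected query $q$, a line search along $q_\perp$ and the bound $l''\le\mu_+$ give
$$\Delta_t-\Delta_{t+1}\ge\operatorname{obj}(q)^2/(2\mu_+)=\Gamma^*/(2\mu_+). \tag{5}$$
An approximate maximizer loses a factor $a^2$ here and nowhere else. The gap never increases, so we may assume it is positive in all rounds considered. Let $f^*$ be an optimal $k$-rule ensemble with query set $P$.

(a) With $h=f^*-f^{(t)}$, strong convexity and (1) give
$$\Delta_t\le-g^\top h-\tfrac{\mu_-}2\|h\|^2\le\Gamma(P)/(2\mu_-). \tag{6}$$
Combining (5), (6) and Theorem 1(a) yields $\Delta_t-\Delta_{t+1}\ge\Delta_t/(\kappa(2k-1))$.

(b) Now let $h=f^*-f^{(0)}$. Expanding $h$ over the at most $N$ cells of $P$ and applying Cauchy–Schwarz gives queries $p_i$ with
$$h=\sum_i\lambda_ip_i,\qquad\sum_i|\lambda_i|\,\|p_i\|\le\sqrt N\,\|h\| . \tag{7}$$
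Because $f^*$ minimizes $R$ over a subspace containing $f^{(0)}$, we have $\|h\|^2\le2\Delta_0/\mu_-$. Convexity, $g\perp V$, (2) and (7) give
$$\Delta_t\le g^\top(f^{(t)}-f^*)=-g^\top h\le\sqrt{2N\Gamma^*\Delta_0/\mu_-}.$$
By (5), $\Delta_{t+1}\le\Delta_t-\Delta_t^2/(4\kappa N\Delta_0)$. Hence $1/\Delta_{t+1}\ge1/\Delta_t+1/(4\kappa N\Delta_0)$, and summing proves the claim. ∎

*Proof of Corollary 3.* Split the run into phases $j=1,2,\dots$ of $\lceil\kappa(s+1)2^{j+1}\rceil$ rounds. Let $E_j$ be the risk minus $\underline R$ after phase $j$, so $E_0\le A$. Apply the one-round contraction above with $k=2^j-1$. During phase $j$, a positive gap shrinks by a factor of at least $e^{s+1}\ge2^{s+1}$. Therefore
$$E_j\le A2^{-js}+2^{-s-1}\max\{E_{j-1},0\},$$
and $E_j\le2A2^{-js}$ by induction. The first $j$ phases take $O(\kappa(s+1)2^j)$ rounds and the risk is nonincreasing, which gives the claim. ∎

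### A.4 Proposition 4

*Proof.* (a) Let $V_j\subseteq V$ be spanned by $\mathbf 1$ and the selected queries on input $j$. Split $P$ into sets $P_j$ of $k_j$ queries on input $j$. Every $h\in V+\operatorname{span}P$ is a constant plus $\sum_jh_j$, with centered $h_j\in V_j+\operatorname{span}P_j$. In particular, $\|h\|^2\ge\gamma\sum_j\|h_j\|^2$.

If $k_j=0$, then $g_\perp^\top h_j=0$. Otherwise, apply Theorem 1(a) to input $j$, the space $V_j$ and the vector $g_\perp$. By (2), all single gains in that problem are at most $\Gamma^*$, because $\operatorname{dist}(q,V_j)\ge\|q_\perp\|$. Thus $|g_\perp^\top h_j|\le\sqrt{(2k_j-1)\Gamma^*}\,\|h_j\|$. Cauchy–Schwarz over $j$ gives
$$(g_\perp^\top h)^2\le(2k-1)\Gamma^*\|h\|^2/\gamma .$$
The risk bound follows from (5) and (6).

(b) It suffices to establish (7) with the stated $N$. On each axis, discard the grid intervals of marginal $\pi$-probability zero, which contain no data. Arrange the others, in order, as the leaves of a binary tree of depth at most $H=\lceil\log_2(2k+1)\rceil$.

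Each internal node has a Haar function that is constant on each of its two children, vanishes elsewhere, and has mean zero and norm one under the marginal of $\pi$. Together with the constant, these functions form an orthonormal basis (cf. Girardi and Sweldens, 1997). Their tensor products form an orthonormal basis of $L^2(\pi)$.

An interval indicator is orthogonal to the Haar function of every node on which it is constant. Its expansion therefore uses the constant and at most $2H$ Haar functions, each made of two disjoint intervals. So the basis functions used by a rule on at most $c$ inputs are made of at most $(4H+1)^c$ boxes in total.

Expand $h=f^*-f^{(0)}$ in the basis, and split each basis function into its disjoint boxes. This gives $h=\sum_i\lambda_ip_i$ with at most $K=(k+1)(4H+1)^c$ terms. By Parseval, $\sum_i\lambda_i^2\|p_i\|_\pi^2=\|h\|_\pi^2$. Hence
$$\sum_i|\lambda_i|\,\|p_i\|\le\sqrt{nb_+K}\,\|h\|_\pi\le\sqrt{Kb_+/b_-}\,\|h\| . \qquad∎$$

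### A.5 Proposition 5

*Proof.* Let $f\in V$ and $f'\in V+\operatorname{span}P$. Regard $h=f'-f$ as a flow in the network of A.1. By flow decomposition (Ahuja et al., 1993, Ch. 3), $h$ is a sum of cycle flows and of path flows from vertices with $Bh<0$ to vertices with $Bh>0$. Each of these agrees in sign with $h$ on every edge it uses.

Collect the cycles into $h_0\in V$, and group the paths by their pair of endpoints into $h_1,\dots,h_r$. There are at most $2k$ sources and sinks altogether, so $r\le k^2$. By Lemma 7, each $h_j$ with $j\ge1$ lies in $V+\operatorname{span}\{q_{ab}\}$ for its endpoints $a,b$.

A convex function $\varphi$ with $\varphi(0)=0$ satisfies $\varphi(\sum_jz_j)\ge\sum_j\varphi(z_j)$ when the $z_j$ have a common sign. This is a standard tool in separable convex optimization (e.g., Murota et al., 2004). Applied at every data point, it gives
$$R(f)-R(f')\le\sum_{j=0}^r\big(R(f)-R(f+h_j)\big)\le(k^2+1)\big(R(f)-\inf_VR\big)+k^2\max_qD(\{q\}).$$
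Letting $R(f)$ and $R(f')$ approach their infima proves the inequality. The rate follows because $\Delta_t\le\max_{|P|\le k}D(P)$.

For sharpness, double every edge of the complete bipartite graph $K_{k,k}$ and take an Euler tour $v_0,\dots,v_{2k^2}=v_0$. Let $\sigma_i=1$ if step $i$ goes from left to right, and $\sigma_i=-1$ otherwise. At $x=i$, put three points with targets $0,\sigma_i,\sigma_i$. Select all queries $\delta(a+1\le x\le b)$ with $a<b$ and $v_a=v_b$.

A model now corresponds to the left-to-right flow $z_i=\sigma_if(i)$ on the doubled graph. As in Lemma 7, $V$ consists of the circulations. Relative to $f=0$, an edge with flow $z$ reduces the absolute loss by
$$2-|z|-2|z-1|\le\min\{1,\ z^+-3z^-\},$$
where $z^+$ and $z^-$ are the positive and negative parts of $z$.

With one more query, flow is conserved except at two vertices $a,b$. Every edge not joining $a$ and $b$ has one or two conserving endpoints. Adding the conservation equations shows that $\sum z^+\le2\sum z^-$ over these edges, so their total reduction is at most $0$. For a circulation this argument covers all edges, so $f=0$ is optimal in $V$. At most two edges join $a$ and $b$, and hence $D(\{q\})\le2$.

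On the other hand, $k$ queries whose ends form a perfect matching between the two sides allow the flow $z\equiv1$. They therefore have $D(P)\ge2k^2$. ∎

### A.6 Theorem 6

*Proof.* **The data.** Let $H\ge1$ be the least integer with $2^{H-1}\ge1+t/m^d$, and put $J=2^H-1$. Divide the grid
$$\{1,\dots,mJ\}\times\{1,\dots,5m\}\times\{1,\dots,m\}^{d-2}$$
into $m^d$ **tiles** of shape $J\times5\times1\times\dots\times1$. Each tile has five rows and columns $i=1,\dots,J$. Column $i$ has **level** $v$ if $2^v$ is the largest power of two dividing $i$. Put $4^v$ light points at each of its five locations.

The heavy locations are:

- the midpoints of neighbouring grid locations that lie in different tiles;
- the centers of the unit squares whose four corners lie in one tile;
- the origin and $(mJ+1,5m+1,m+1,\dots,m+1)$.

Checking each kind of location shows that, on the data,
$$y=\sum_{s=1}^{5m}\delta(x_2=s)-\sum_{s=1}^{m-1}\delta(x_1=sJ+\tfrac12)-\sum_{j=3}^d\sum_{s=1}^{m-1}\delta(x_j=s+\tfrac12).$$
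This uses $5m+(d-1)(m-1)\le k$ rules, so $R_k^*=0$.

**The run.** Suppose that only whole columns have been selected so far, and let $w$ be the highest level of an unselected column. We claim that, for large $M$, OGB next selects an unselected column of level $w$. Lemma 8 applies, with the selected columns and the remainder $Z$ as blocks.

A query covering all heavy locations equals $\mathbf 1$. A query covering some but not all of them has gain tending to $0$. A query covering none cannot meet two tiles, and it cannot meet both two rows and two columns. It is therefore part of a column or a segment of a row.

An unselected column of level $w$ is a query with limiting gain $5\cdot4^w$. Every other column or part of a column has a strictly smaller limiting gain.

Now consider a row segment with $U>0$ points in unselected columns and $W$ points in selected columns. Its limiting gain is $U^2/(U+4W/5)$. Suppose it crosses $j$ columns of level above $w$, all of which are selected. They split it into $j+1$ runs, each lying strictly between consecutive multiples of $2^{w+1}$. Hence
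$$U\le(j+1)\sum_{v=0}^w2^{w-v}4^v<2(j+1)4^w .$$
If $j=0$, the limiting gain is at most $U<2\cdot4^w$. If $j\ge1$, the indices of those columns are $j$ consecutive multiples of $2^{w+1}$. One of them is divisible by $2^{w+1+\lfloor\log_2j\rfloor}\ge2^w(j+1)$, so $W\ge4^w(j+1)^2$. Therefore
$$\frac{U^2}{U+4W/5}<\frac{4(j+1)^216^w}{(4/5)(j+1)^24^w}=5\cdot4^w .$$
This proves the claim. There are finitely many sets of selected columns, so one sufficiently large $M$ works in all rounds. By induction, OGB selects whole columns in nonincreasing order of level.

**The risk.** There are $m^d(2^{H-1}-1)\ge t$ columns of positive level, so no column of level $0$ is selected in the first $t$ rounds. In each tile, level $v$ holds $5\cdot2^{H-1+v}$ light points. Level $0$ thus holds a fraction $1/(2^H-1)$ of them. By Lemma 8(i) and $2^H<4(1+t/m^d)$,
$$\lim_{M\to\infty}\frac{\Delta_t}{\Delta_0}\ge\frac1{2^H-1}>\frac{m^d}{4(m^d+t)} .$$
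The last inequality is strict, so a finite $M$ suffices.

**Small $k$.** Use the same construction with $m=1$, two rows instead of five, and multiplicities $8^v$ instead of $4^v$. Two rules fit these data exactly. The next column has limiting gain $2\cdot8^w$. A row segment has limiting gain $U^2/(U+W/2)$, where $U<\frac43(j+1)8^w$ and, if $j\ge1$, $W\ge(j+1)^38^w$. In all cases this is below $\frac{16}9\cdot8^w$, so the columns are again selected by level. Level $0$ holds a fraction $3/(4^H-1)>3/(16(t+1)^2)$ of the light points. ∎
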